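# A short proof of the multi-step quadratic convergence of Broyden's method

Claude

*Autonomous unpublished manuscript*

### Local 2d-step convergence on mixed linear–nonlinear systems from the linear dependence of consecutive steps

**Abstract**

Consider Broyden's method for $n$ equations of which $n-d$ are affine, near a root at which the Jacobian is invertible and satisfies a Lipschitz condition. Mannel proved that the method converges $2d$-step q-quadratically if the initial point and matrix are close to the root and its Jacobian and the matrix is exact in the affine rows. His proof is a reduction to Gay's theorem, which is the case $d=n$. We give a short, self-contained proof that covers both results. It rests on one inequality: an approximate linear relation among consecutive steps yields, two iterations later, a relation with one term fewer. Under the same assumptions we obtain the stronger error estimate $e_{k+2d}\le Ce_ke_{k+1}$ for $k\ge1$, with an explicit constant that does not depend on $n$ or $d$.

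**Keywords.** Broyden's method, local convergence, Gay's theorem, multi-step quadratic convergence, r-order of convergence

**AMS subject classifications.** 65H10, 65K05, 90C53

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ have a root $\bar u$ at which $F'$ is invertible and satisfies a Lipschitz condition. We study how fast the errors $e_k:=\|u^k-\bar u\|$ of the following iteration decay when $(u^0,B_0)$ is close to $(\bar u,F'(\bar u))$.

**Algorithm BROY** (Broyden's method). Choose $u^0\in\mathbb R^n$ and an invertible $B_0\in\mathbb R^{n\times n}$. For $k=0,1,2,\dots$, stop with output $u^k$ if $F(u^k)=0$, and otherwise set

$$
s^k:=-B_k^{-1}F(u^k),\qquad u^{k+1}:=u^k+s^k,\qquad y^k:=F(u^{k+1})-F(u^k),
$$

$$
B_{k+1}:=B_k+(y^k-B_ks^k)\frac{(s^k)^T}{\|s^k\|^2}.
$$

Gay [Gay79, Theorem 3.1] proved that $e_{k+2n}\le Ce_k^2$ in this situation. Mannel [Man21, Theorem 3.6] showed that $e_{k+2d}\le Ce_k^2$ for $k\ge1$ if, in addition, $n-d$ components of $F$ are affine and $B_0$ has the exact derivatives of these components as its corresponding rows. Under the hypotheses of Mannel's theorem, this paper contributes the following.

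- We prove the theorem, and with it Gay's, directly from the update formula. The only outside tools are the mean value inequality and the Neumann series.
- The same argument gives $e_{k+2d}\le Ce_ke_{k+1}$ for $k\ge1$, with $C=12L\|F'(\bar u)^{-1}\|$, where $L$ is the Lipschitz constant.
- For $d\ge1$ it follows that the r-order is at least the positive root of $p^{2d}=p+1$. This root exceeds the bound $2^{1/(2d)}$ of [Man21, Corollary 3.8].

The existing proof has three layers. Gay first shows that the method terminates within $2n$ steps on regular linear systems. He then compares the nonlinear iteration with a second one, run on the linearized problem, and controls the differences of both the iterates and the matrices. Finally, Mannel identifies the iteration for a mixed system with a Broyden iteration in $\mathbb R^d$ and verifies Gay's hypotheses for the latter.

Our proof uses none of these layers and considers only the given iteration. For $k\ge1$ the $d+1$ steps $s^k,\dots,s^{k+d}$ lie in a space of dimension $d$, so they satisfy a linear relation. We multiply this relation by $I-B_{k+1}^{-1}F'(\bar u)$. Up to second-order terms, this matrix annihilates $s^k$ and maps each later step $s^j$ to a combination of $s^{k+2},\dots,s^{j+1}$. The result is an approximate relation among the $d$ steps $s^{k+2},\dots,s^{k+d+1}$. After $d$ such rounds only $s^{k+2d}$ is left, and so this step is of second order.

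Several ingredients come from earlier work. The count of one dimension per two iterations and the use of error matrices like the one above go back to Gay's analysis of linear systems. That analysis was extended by Gerber and Luk [GL81] and clarified by O'Leary [O'L95], who showed that the residuals lie in nested subspaces of decreasing dimension. These are the arguments closest to ours, and Theorem 2.5 is a quantitative version of their dimension count that applies directly to nonlinear problems. Lemma 2.2 is the classical bounded deterioration argument [Den71, BDM73, DS96]; a related statement with explicit constants is [LYZ21, Lemma 1]. The form (7) of the inverse update is well known, cf. [Kel95, Chapter 7], and so is the behavior of the method on affine rows, cf. [DS96, Section 8.5, Exercise 10] and [Man21, Lemma 2.2]. We prove each of these facts where it is needed.

For $d=1$ the product estimate is the familiar error bound of the secant method. For $d\ge2$ we are not aware of it in the literature. The conjectures of [Man21] on $(2d-1)$-step convergence and on the q-order are not decided here.

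Section 2 establishes the inequality for relations among steps, Section 3 deduces the convergence results, and Section 4 summarizes.

**Notation.** Vectors carry the Euclidean norm and matrices the spectral norm. We write $B^i$ for the $i$-th row of $B$ and $F_i$ for the $i$-th component of $F$. Empty sums are zero.

## 2 A dependence property of the Broyden steps

We work under the hypothesis on $F$ used in [Man21, Assumption 3.3]. Affine components play no role in this section.

**Assumption 2.1.** The mapping $F:\mathbb R^n\to\mathbb R^n$ is differentiable at every point of a ball $U=\{u:\|u-\bar u\|\le R\}$ with $R>0$. We have $F(\bar u)=0$, the matrix $A:=F'(\bar u)$ is invertible, and for some $L>0$ the bound $\|F'(u)-A\|\le L\|u-\bar u\|$ holds on $U$.

We set $\omega:=L\|A^{-1}\|$ and consider initial data with

$$
u^0\in U\qquad\text{and}\qquad \|A^{-1}B_0-I\|+2\omega e_0\le\tfrac1{10}. \tag{1}
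$$

Replacing $(F,B_0)$ by $(A^{-1}F,A^{-1}B_0)$ multiplies each $y^k$ and $B_k$ by $A^{-1}$ and leaves $u^k$ and $s^k$ unchanged. **We make this replacement throughout Section 2**, keeping the value of $\omega$. All conclusions about iterates and steps then hold for the original problem, too.

After the replacement we have $\|F'(u)-I\|\le\omega\|u-\bar u\|$ on $U$. The mean value inequality for $u\mapsto F(u)-u$ gives

$$
\|F(v)-F(u)-(v-u)\|\le\omega\max\{\|u-\bar u\|,\|v-\bar u\|\}\,\|v-u\|\qquad\forall u,v\in U. \tag{2}
$$

We abbreviate $H_k:=B_k^{-1}$ and $r^k:=y^k-s^k$. The first lemma is the standard result on linear convergence.

**Lemma 2.2.** *Let Assumption 2.1 and (1) hold. Then Algorithm BROY is well defined and can stop only at $\bar u$. For as long as it runs,*

$$
\|B_k-I\|+2\omega e_k\le\tfrac1{10},\qquad e_{k+1}\le\tfrac19e_k,\qquad \|r^k\|\le\omega e_k\|s^k\|. \tag{3}
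$$

*Proof.* Suppose that $u^k\in U$ and that the first inequality holds for $k$. For $k=0$ this is (1). Then $B_k$ is invertible with $\|H_k\|\le\frac{10}9$, and (2) gives $\|F(u^k)-(u^k-\bar u)\|\le\omega e_k^2$. If $F(u^k)=0$, this implies $e_k\le\omega e_k^2\le e_k/20$, so $u^k=\bar u$. Otherwise $s^k\neq0$, and

$$
B_k(u^{k+1}-\bar u)=(B_k-I)(u^k-\bar u)-\bigl(F(u^k)-(u^k-\bar u)\bigr)
$$

shows that $e_{k+1}\le\frac{10}9(\|B_k-I\|+\omega e_k)e_k\le\frac19e_k$. Thus $u^{k+1}\in U$, and (2) yields the bound on $r^k$. The update can be written as

$$
B_{k+1}-I=(B_k-I)\Bigl(I-\frac{s^k(s^k)^T}{\|s^k\|^2}\Bigr)+\frac{r^k(s^k)^T}{\|s^k\|^2},
$$

where the matrix in large parentheses is an orthogonal projector. Hence $\|B_{k+1}-I\|\le\|B_k-I\|+\omega e_k$. Since $2e_{k+1}\le e_k$, the first inequality holds for $k+1$. □

For the rest of this section we assume that the algorithm does not stop. From (3), the identity $I-H_k=H_k(B_k-I)$ and the triangle inequality we obtain

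$$
\|H_k\|\le\tfrac{10}9,\qquad\|I-H_k\|\le\tfrac19,\qquad \tfrac89e_k\le\|s^k\|\le\tfrac{10}9e_k,\qquad \|s^{k+1}\|\le\tfrac{10}{81}e_k\le\tfrac17\|s^k\|. \tag{4}
$$

The next lemma describes how $I-H_{k+1}$ acts on $s^k,s^{k+1},\dots$

**Lemma 2.3.** *Let Assumption 2.1 and (1) hold and suppose that Algorithm BROY does not stop. For $0\le i\le j$ put $t_{ij}:=(s^i)^TH_iy^j/\|s^i\|^2$. Then, for all $j\ge k\ge0$,*

$$
\sum_{i=k+1}^{j}t_{ij}\,s^{i+1}=(I-H_{k+1})s^j-H_{k+1}r^j \tag{5}
$$

*and*

$$
t_{jj}-\sum_{i<j}|t_{ij}|\ge\tfrac7{10}. \tag{6}
$$

*Proof.* Since $y^i-B_is^i=F(u^{i+1})=-B_{i+1}s^{i+1}$, we have

$$
H_{i+1}-H_i=-H_{i+1}(B_{i+1}-B_i)H_i=\frac{s^{i+1}(s^i)^TH_i}{\|s^i\|^2}. \tag{7}
$$

The left-hand side of (5) therefore telescopes to $(H_{j+1}-H_{k+1})y^j$. By the secant equation $B_{j+1}s^j=y^j$ this equals $s^j-H_{k+1}(s^j+r^j)$, which proves (5).

For $i\le j$ we have $e_j\le e_i$, so (3) and (4) give

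$$
\|H_iy^j-s^j\|=\bigl\|H_i\bigl(r^j-(B_i-I)s^j\bigr)\bigr\|\le\tfrac{10}9\bigl(\omega e_i+\|B_i-I\|\bigr)\|s^j\|\le\tfrac19\|s^j\|.
$$

Thus $t_{jj}\ge\frac89$ and $|t_{ij}|\le\frac{10}9\|s^j\|/\|s^i\|\le\frac{10}9\,7^{\,i-j}$. The left-hand side of (6) is at least $\frac89-\frac{10}9\cdot\frac16=\frac{19}{27}>\frac7{10}$. □

We measure how close consecutive steps are to being linearly dependent as follows.

**Definition 2.4.** For $k,m\ge0$ let

$$
\mu_{k,m}:=\min\Bigl\{\Bigl\|\sum_{j=k}^{k+m}\alpha_js^j\Bigr\|\ :\ \alpha_j\in\mathbb R,\ \sum_{j=k}^{k+m}|\alpha_j|=1\Bigr\}.
$$

In particular, $\mu_{k,0}=\|s^k\|$, and $\mu_{k,m}=0$ if and only if $s^k,\dots,s^{k+m}$ are linearly dependent. We can now state the central inequality.

**Theorem 2.5.** *Let Assumption 2.1 and (1) hold and suppose that Algorithm BROY does not stop. Then*

$$
\mu_{k+2,m-1}\le\tfrac29\,\mu_{k,m}+8\,\omega e_ke_{k+1}\qquad\forall k\ge0,\ m\ge1.
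$$

*Proof.* Let $z=\sum_{j=k}^{k+m}\alpha_js^j$ attain the minimum $\mu_{k,m}$. Minimality gives $\|z\|\le\|s^{k+1}\|$. Since the steps decrease in norm, we also have $\sum_{j>k}|\alpha_j|\|s^j\|\le\|s^{k+1}\|$. Hence $|\alpha_k|\|s^k\|\le2\|s^{k+1}\|$, and so

$$
|\alpha_k|\le\tfrac27\qquad\text{and}\qquad\sum_{j=k}^{k+m}|\alpha_j|\|s^j\|\le3\|s^{k+1}\|\le\tfrac{10}3e_{k+1}. \tag{8}
$$

Multiply (5) by $\alpha_j$ and sum over $j$. With $\beta_i:=\sum_{j=i}^{k+m}t_{ij}\alpha_j$ this gives

$$
\sum_{i=k+1}^{k+m}\beta_is^{i+1}=(I-H_{k+1})z-H_{k+1}\sum_{j=k}^{k+m}\alpha_jr^j. \tag{9}
$$

The left-hand side is a combination of $s^{k+2},\dots,s^{k+m+1}$. By (6) and (8), its coefficients satisfy

$$
\sum_{i=k+1}^{k+m}|\beta_i|\ge\sum_{j=k+1}^{k+m}\Bigl(t_{jj}-\sum_{k<i<j}|t_{ij}|\Bigr)|\alpha_j|\ge\tfrac7{10}\bigl(1-|\alpha_k|\bigr)\ge\tfrac12 .
$$

Its norm is therefore at least $\frac12\mu_{k+2,m-1}$. By (3), (4) and (8), the norm of the right-hand side of (9) is at most

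$$
\tfrac19\mu_{k,m}+\tfrac{10}9\,\omega e_k\cdot\tfrac{10}3e_{k+1}\le\tfrac19\mu_{k,m}+4\,\omega e_ke_{k+1}.
$$

Comparing the two bounds proves the claim. □

## 3 Convergence for mixed linear–nonlinear systems

We return to the original, unscaled $F$ and $B_k$. The following result contains [Man21, Theorem 3.6], whose estimate is the one between the outer terms of (10).

**Theorem 3.1.** *Let Assumption 2.1 hold and let $d\in\{0,1,\dots,n\}$. Suppose that $F_i(u)=a_i^Tu+b_i$ with $a_i\in\mathbb R^n$ and $b_i\in\mathbb R$ for $d<i\le n$. Put*

$$
\omega:=L\|F'(\bar u)^{-1}\|,\qquad\delta:=\min\Bigl\{R,\frac1{40\,\omega}\Bigr\},\qquad\varepsilon:=\frac1{20\,\|F'(\bar u)^{-1}\|}.
$$

*Let $\|u^0-\bar u\|\le\delta$, $\|B_0-F'(\bar u)\|\le\varepsilon$ and $B_0^i=a_i^T$ for $d<i\le n$. Then either Algorithm BROY stops with output $\bar u$, or its iterates converge to $\bar u$ and*

$$
\|u^{k+2d}-\bar u\|\le12\,\omega\,\|u^k-\bar u\|\,\|u^{k+1}-\bar u\|\le\tfrac43\,\omega\,\|u^k-\bar u\|^2\qquad\forall k\ge1. \tag{10}
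$$

*If $d=n$, then (10) also holds for $k=0$.*

*Proof.* The choice of $\delta$ and $\varepsilon$ ensures (1). By Lemma 2.2 we may assume that the algorithm does not stop. The bound $e_{k+1}\le e_k/9$ then gives convergence and the second inequality in (10).

Let $i>d$. If $B_k^i=a_i^T$, then the $i$-th entry of the vector $y^k-B_ks^k=F(u^{k+1})$ is $a_i^Ts^k-a_i^Ts^k=0$. Hence $B_{k+1}^i=a_i^T$ and $F_i(u^{k+1})=0$. By induction, $F_i(u^k)=0$ for all $k\ge1$, and so $a_i^Ts^k=0$ for all $k\ge1$. The $n-d$ vectors $a_i^T$ are rows of $F'(\bar u)$ and thus linearly independent. The steps $s^1,s^2,\dots$ therefore lie in a subspace of dimension $d$, which means that

$$
\mu_{k,d}=0\qquad\forall k\ge1.
$$

For $d=n$ this is also true for $k=0$.

Fix such a $k$. Since the errors decrease and $\frac29\cdot\frac{72}7+8=\frac{72}7$, Theorem 2.5 and induction on $l$ give

$$
\mu_{k+2l,\,d-l}\le\tfrac{72}7\,\omega e_ke_{k+1}\qquad\text{for } l=0,1,\dots,d.
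$$

For $l=d$ the left-hand side is $\|s^{k+2d}\|$, which is at least $\frac89e_{k+2d}$ by (4). Hence $e_{k+2d}\le\frac{81}7\omega e_ke_{k+1}\le12\,\omega e_ke_{k+1}$. □

**Remark 3.2.**

1) For $d=n$ there is no condition on the rows of $B_0$, and we recover Gay's theorem on $2n$-step q-quadratic convergence.

2) The affine equations serve only to make $d+1$ consecutive steps dependent. For any nonterminating run under Assumption 2.1 and (1), the last paragraph of the proof shows that $e_{k+2m}\le12\,\omega e_ke_{k+1}$ whenever $s^k,\dots,s^{k+m}$ are linearly dependent.

The product form of (10) improves the lower bound $2^{1/(2d)}$ for the r-order of convergence, which we understand in the sense of [OR00, Section 9.2].

**Corollary 3.3.** *In the setting of Theorem 3.1, let $d\ge1$ and suppose that Algorithm BROY does not stop. Let $p>1$ solve $p^{2d}=p+1$. Then $\limsup_{k\to\infty}e_k^{1/p^k}<1$. In particular, the r-order of $(u^k)$ is at least $p$, and $p>2^{1/(2d)}$.*

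*Proof.* The numbers $x_k:=12\,\omega e_k$ satisfy $x_k\le12\,\omega\delta<1$, and $x_{k+2d}\le x_kx_{k+1}$ for $k\ge1$. Choose $\theta\in(0,1)$ with $x_k\le\theta^{p^k}$ for $1\le k\le2d$. Since $p^k+p^{k+1}=p^{k+2d}$, this bound extends by induction to all $k\ge1$. Thus $\limsup_k e_k^{1/p^k}\le\theta$. Finally, $p^{2d}=p+1>2$. □

**Remark 3.4.** For $d=1,2,3$ the corollary gives $p\approx1.618,\ 1.221,\ 1.135$, compared with $2^{1/(2d)}\approx1.414,\ 1.189,\ 1.122$. The value for $d=1$ is the order of the secant method. We do not claim that the bound is sharp for $d\ge2$.

## 4 Summary

Under the standard local assumptions, an approximate linear relation among consecutive Broyden steps can be shortened by one term every two iterations, at the cost of a second-order error. If $n-d$ equations are affine and $B_0$ is exact in the corresponding rows, then any $d+1$ steps after $s^0$ satisfy an exact relation. Shortening it $d$ times gives $e_{k+2d}\le12L\|F'(\bar u)^{-1}\|\,e_ke_{k+1}$ for $k\ge1$. This proves Mannel's theorem and, for $d=n$, where $k=0$ is also allowed, Gay's theorem.
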